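\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Tight complexity of the adaptive partition-based method]{Tight Iteration Complexity of the Generalized Adaptive Partition-based Method for Two-Stage Stochastic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case number of iterations of the generalized adaptive partition-based method for two-stage stochastic programs with fixed recourse. Ramirez-Pico and Moreno proved that an aggregated problem solves the original one if its partition is exact at its own minimizer. We ask only that each partition be exact at the previous minimizer, which can always be arranged. With $n$ first-stage variables and $d$ random parameters, relative accuracy $\epsilon$ is then reached in $O(nd\log(d/\epsilon)\log(1/\epsilon))$ iterations, both by the lower bound and by a convex combination of the last iterates. This holds for every integrable distribution, discrete or continuous, without smoothness or growth conditions. The previous general bound was exponential in $n$ and polynomial in $1/\epsilon$. We also construct instances that take $\Omega(nd\log^2(1/\epsilon))$ iterations, so for small $\epsilon$ the bound is tight in all three parameters.
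\end{abstract}

\maketitle

\section{Introduction}

We consider the two-stage stochastic program with fixed recourse
\begin{equation}\label{eq:tssp}
z^*:=\min_{x\in\X}F(x),\qquad F(x):=f(x)+\E[\Q(x,\xi)],
\end{equation}
where $\xi$ is a random vector in $\R^d$ on a probability space $(\Omega,\mathcal A,\mathbb P)$ and
\[
\Q(x,\xi):=\min\{q^\top y \mid Wy=r(x,\xi),\ y\ge0\},\qquad r(x,\xi):=h^\xi-T^\xi x .
\]
Our standing assumptions are the following.
\begin{enumerate}
\item[(A1)] $\X\subset\R^n$ is non-empty, compact and convex, and $f$ is convex and continuous on $\X$. The usual case is $f(x)=c^\top x$.
\item[(A2)] $h^\xi$ and $T^\xi$ are affine in $\xi$, and $\E\|\xi\|<\infty$. For instance, $\xi$ may list their random entries.
\item[(A3)] For each $x\in\X$, the value $\Q(x,\xi)$ is almost surely finite.
\end{enumerate}
By (A3), the dual feasible set $\{\lambda\mid W^\top\lambda\le q\}$ is non-empty. We write it as the sum of a polytope $\Lambda$ and its recession cone. We measure errors relative to a number $\Gamma>0$ such that
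\begin{equation}\label{eq:gamma}
\Gamma\ \ge\ \E\Big[\max_{x\in\X}\ \max_{\lambda,\lambda'\in\Lambda}(\lambda-\lambda')^\top r(x,\xi)\Big].
\end{equation}
The right-hand side is at most $\operatorname{diam}(\Lambda)\,(\E\|h^\xi\|+\E\|T^\xi\|\max_{x\in\X}\|x\|)$.

For a finite measurable partition $\cP$ of $\Omega$, the \emph{aggregated problem} is to minimize over $\X$ the function
\[
F_\cP(x):=f(x)+\sum_{P\in\cP}\mathbb P(P)\,\Q\big(x,\E[\xi|P]\big),
\]
with null cells omitted. We say that $\cP$ is \emph{exact at $x$} if $F_\cP(x)=F(x)$. Ramirez-Pico and Moreno \cite[Proposition 3.3]{RM} give conditions on the second-stage duals that imply exactness. Their main theorem \cite[Theorem 3.4]{RM} states that if these conditions hold at a minimizer of $F_\cP$, then that minimizer solves \eqref{eq:tssp}.

Their generalized adaptive partition-based method (GAPM) searches for such a partition by refinement. However, refining a partition moves its minimizer, and the hypothesis of the theorem may never be met. What refinement does produce is a \emph{run}, by which we mean a sequence $(\cP_t,x_t)_{t\ge0}$ such that
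\begin{equation}\label{eq:run}
x_t\in\operatorname*{arg\,min}_{\X}F_{\cP_t},\qquad \cP_{t+1}\text{ refines }\cP_t\text{ and is exact at }x_t .
\end{equation}
We put $z_t:=F_{\cP_t}(x_t)$.

This paper extends the optimality theorem of \cite{RM} to all runs, with a sharp rate. Theorem~\ref{thm:upper} shows that after
\[
O\big(nd\,\log(d/\epsilon)\,\log(1/\epsilon)\big)
\]
iterations, $z_t$ is within $\epsilon\Gamma$ of $z^*$ and the convex hull of the last iterates contains an $\epsilon\Gamma$-optimal point. The implied constant is absolute. In particular, it does not depend on the distribution, the number of scenarios, the size of $W$ or the way ties are broken. Theorem~\ref{thm:lower} gives a matching lower bound. For $n\ge6$, $d\ge5$ and small $\epsilon$, the worst-case number of iterations is therefore
\[
\Theta\big(nd\log^2(1/\epsilon)\big).
\]

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:main} proves the upper bound. Section~\ref{sec:alg} gives an implementation whose last iterate is certified to be near-optimal. Section~\ref{sec:lower} constructs the worst-case instances, and Section~\ref{sec:concl} concludes.

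\section{Literature Review}\label{sec:lit}

Refining an aggregation according to dual information goes back to Bienstock and Zuckerberg \cite{BZ} and to Espinoza and Moreno \cite{EM}. Song and Luedtke \cite{SL} developed it for two-stage programs with finitely many scenarios, where termination follows because a finite set can be split only finitely often. The extension to general distributions is due to \cite{RM}. The method has since been combined with level decomposition \cite{AOS}, multistage algorithms \cite{SS} and Benders cuts \cite{RLM}.

The closest result to ours is that of Forcier and Lecl\`ere \cite{FL}. They characterize exact partitions and construct them from the normal fan of the dual feasible set. By comparing GAPM with the L-shaped method, they also prove that absolute accuracy $\delta$ is reached within $(1+LR/\delta)^n$ iterations, where $L$ is a Lipschitz constant and $R$ is the diameter of $\X$. We know of no better published bound for general distributions. The recent bounds of \cite{Lec}, which cover partition-based cuts in multistage problems, are also exponential in the state dimension. An analysis that uses only the tightness of the cuts at past iterates cannot avoid this, since Kelley's method can take exponentially many steps \cite[Section 3.3.2]{Nes}. Our proof uses the additional information held in the cells of the partition.

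Two ideas in the proof come from other fields. First, we view the choice of a second-stage dual solution as online inverse linear optimization \cite{BPS}. The use of centroid cuts and a volume potential in that problem is due to Gollapudi et al.\ \cite{Gol}, and optimal regret bounds are in \cite{Sak,Gup}. We need a different guarantee, namely that the few rounds with a large error cause almost no net loss against a baseline. Guarantees against a baseline were studied for prediction with expert advice in \cite{EKMW}, and our exponential weighting is in the spirit of Cover's universal portfolios \cite{Cov}. Second, we combine the iterates by a weighted form of the centerpoint theorem \cite[Section 1.4]{Mat}. The interplay between a Helly-type argument and a bound on how often one scenario can be violated is reminiscent of Clarkson's algorithm \cite{Cla}.

\section{Convergence of the Generalized Adaptive Partition-based Method}\label{sec:main}

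The proof has two parts. Over a window of iterations, we construct dual solutions for the aggregated problems that are nearly optimal, for each outcome, in all but a few iterations. These exceptional iterations depend on the outcome. We then find one first-stage point that tolerates every small set of exceptions.

\subsection{Dual solutions of the aggregated problems}

Let $\Lambda(\cP)$ be the set of maps from $\Omega$ to $\Lambda$ that are constant on each cell of $\cP$. The first lemma collects standard facts; part (b) is a form of the characterizations in \cite{SL,FL}.

\begin{lemma}\label{lem:dual}
Let $\cP$ be a finite partition.
\begin{enumerate}
\item[(a)] For $x\in\X$ we have $F_\cP(x)=f(x)+\max_{\lambda\in\Lambda(\cP)}\E[\lambda^\top r(x,\xi)]$. Hence $F-\Gamma\le F_\cP\le F$, and refining $\cP$ does not decrease $F_\cP$.
\item[(b)] $\cP$ is exact at $x$ if and only if some $\hat\lambda\in\Lambda(\cP)$ satisfies $\hat\lambda^\top r(x,\xi)=\Q(x,\xi)$ almost surely.
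\item[(c)] Some $\lambda^\circ\in\Lambda(\cP)$ satisfies $f(x)+\E[(\lambda^\circ)^\top r(x,\xi)]\ge\min_\X F_\cP$ for all $x\in\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Whenever the second stage is feasible, linear programming duality gives $\Q(x,\xi)=\max_{\lambda\in\Lambda}\lambda^\top r(x,\xi)$. Since $\{Wy\mid y\ge0\}$ is a closed convex set, feasibility passes to conditional means. The formula in (a) follows because $r(x,\cdot)$ is affine. Taking a constant $\lambda$ in it gives $F_\cP\ge F-\Gamma$, and the other claims in (a) are immediate.

If $\hat\lambda$ attains the maximum in (a), then $F(x)-F_\cP(x)$ is the expectation of the non-negative variable $\Q(x,\xi)-\hat\lambda^\top r(x,\xi)$. Together with (a), this gives (b). Part (c) is the minimax theorem for a continuous function that is convex on the compact convex set $\X$ and affine on the polytope $\Lambda(\cP)$.
\end{proof}

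Next, consider the following game. In round $t$, a player is shown a compact convex set $A_t\subseteq[-1,1]^D$ containing $0$ and chooses $a_t\in A_t$. The player is then shown a point $b_t\in A_t$ and may \emph{mark} the round. A vector $u\in\R^D$ is \emph{consistent} if $\ip{b_t}{u}\ge\ip{a_t}{u}$ in every round.

\begin{lemma}\label{lem:game}
Let $D\ge2$, $0<\eta\le1/16$ and $M=\lceil16D\ln(D/\eta)\rceil$. There is a deterministic strategy such that, in every finite play, the set $S$ of marked rounds has at most $M$ elements and every consistent $u$ satisfies
\begin{equation}\label{eq:game}
\sum_{t\in S}\ip{a_t}{u}\ge-\eta\|u\|_1,\qquad
\ip{b_t-a_t}{u}\le\eta\|u\|_1\quad\text{for }t\notin S .
\end{equation}
\end{lemma}

\begin{proof}
For a sublinear function $\sigma:\R^D\to\R$, put $\mathcal I(\sigma)=\int e^{-\sigma(v)}dv$ and $U(\sigma)=\{v\mid\sigma(v)\le1\}$. Call $\sigma$ \emph{positive} if $\sigma(v)>0$ for all $v\ne0$. If $\sigma(v)\le0$ for some $v\neq0$, then $\sigma$ is non-increasing along every line with direction $v$, so $\mathcal I(\sigma)=\infty$. If $\sigma$ is positive, then $U(\sigma)$ is a convex body, and integrating over level sets gives
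\begin{equation}\label{eq:levels}
\mathcal I(\sigma)=D!\,\vol U(\sigma),\qquad \int v\,e^{-\sigma(v)}dv=(D+1)!\int_{U(\sigma)}v\,dv .
\end{equation}

\emph{The strategy.} Put $\alpha=\eta/(M+2)$ and $\kappa=6D/\alpha$. The player keeps a positive sublinear function $\sigma$, initially $\eta\|\cdot\|_1$. In round $t$, the player chooses a minimizer $a_t$ of $a\mapsto\mathcal I(\sigma+\ip{a}{\cdot})$ over $A_t$, by a fixed selection rule. A minimizer exists because this map is lower semicontinuous, by Fatou's lemma. Put $\sigma'=\sigma+\ip{a_t}{\cdot}$. Since $0\in A_t$, we have $\mathcal I(\sigma')\le\mathcal I(\sigma)<\infty$. Thus $\sigma'$ is positive and $\vol U(\sigma')\le\vol U(\sigma)$.

Put $g=b_t-a_t$. If $\ip gv\le\alpha$ for all $v\in U(\sigma')$, the round is not marked and $\sigma$ is left unchanged. Otherwise the round is marked and $\sigma$ is replaced by the positive sublinear function
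\[
\sigma''=\max\{\sigma',\,-\kappa\ip g\cdot\}.
\]

\emph{The number of marks.} Because $\sigma'$ is positive, we may differentiate the objective under the integral sign at $a_t$. First-order optimality in the direction $g$, together with \eqref{eq:levels}, shows that the centroid $w$ of $U(\sigma')$ satisfies $\ip gw\le0$.

In a marked round, choose $v_0\in U(\sigma')$ with $\ip g{v_0}>\alpha$, and let $\theta=6D/(6D+1)$. The map $v\mapsto\theta v+(1-\theta)v_0$ sends
\[
U(\sigma'')=U(\sigma')\cap\{\ip g\cdot\ge-\alpha/(6D)\}
\quad\text{into}\quad U(\sigma')\cap\{\ip g\cdot\ge\ip gw\}.
\]
By Gr\"unbaum's theorem \cite{Gru}, a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Therefore
\[
\vol U(\sigma'')\le\theta^{-D}(1-1/e)\vol U(\sigma')\le e^{1/6}(1-1/e)\vol U(\sigma)\le\tfrac34\vol U(\sigma).
\]
On the other hand, induction shows that $\sigma\le(2\kappa+j)\|\cdot\|_1$ after $j$ marks. Comparing volumes gives $(4/3)^{j/D}\le(2\kappa+j)/\eta$. Put $Z=D/\eta\ge32$. For $j=M+1$, the left-hand side is at least $Z^4$, whereas the right-hand side is at most
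\[
13D(M+2)/\eta^2\le13Z^2(16\ln Z+3)<Z^4 .
\]
Hence $|S|\le M$.

\emph{The two inequalities.} Let $u$ be consistent. In a marked round we have $-\kappa\ip gu\le0\le\sigma'(u)$, so $\sigma''(u)=\sigma'(u)$. Thus $\sigma(u)$ always equals $\eta\|u\|_1$ plus the sum of $\ip{a_t}{u}$ over the rounds marked so far. Since $\sigma(u)\ge0$, the first inequality follows. In an unmarked round, homogeneity gives $\ip gu\le\alpha\sigma'(u)\le\alpha(M+2)\|u\|_1=\eta\|u\|_1$.
\end{proof}

\subsection{Construction of a near-optimal solution}

\begin{lemma}\label{lem:helly}
Let $M\ge1$ be an integer, $\tau=2(n+1)M$ and $x_1,\dots,x_\tau\in\X$. There is a point $\bar x\in\conv\{x_1,\dots,x_\tau\}$ such that
\[
\varphi(\bar x)\le\frac2\tau\sum_{t\notin S}\varphi(x_t)
\]
for every convex $\varphi:\X\to[0,\infty)$ and every $S\subseteq\{1,\dots,\tau\}$ with $|S|\le M$.
\end{lemma}

\begin{proof}
Let $C_S$ be the set of convex combinations of the points $x_t$, $t\notin S$, with all weights at most $2/\tau$. Given $n+1$ index sets of size at most $M$, at least $\tau/2$ indices belong to none of them. The mean of the points with these indices lies in each of the $n+1$ corresponding convex sets. By Helly's theorem, all the sets $C_S$ have a common point $\bar x$. The inequality follows from the convexity and non-negativity of $\varphi$.
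\end{proof}

\begin{proposition}\label{prop:window}
Let $D=d+1$, let $\eta$ and $M$ be as in Lemma~\ref{lem:game}, and let $\tau=2(n+1)M$. Suppose that each of the partitions $\cP_0,\dots,\cP_{\tau+1}$ refines the preceding one, and that $\cP_{t+1}$ is exact at $x_t\in\X$ for $1\le t\le\tau$. Put $z_0=\min_\X F_{\cP_0}$. Then the point $\bar x$ of Lemma~\ref{lem:helly} satisfies
\[
F(\bar x)-z_0\le\frac2\tau\sum_{t=1}^\tau\big(F_{\cP_t}(x_t)-z_0\big)+2\eta D\Gamma .
\]
\end{proposition}

\begin{proof}
Take $\lambda^\circ\in\Lambda(\cP_0)$ from Lemma~\ref{lem:dual}(c). For $x\in\X$ and $\omega\in\Omega$, define
\begin{align*}
\rho(x)&=f(x)+\E[(\lambda^\circ)^\top r(x,\xi)]-z_0,\\
\varphi(x,\omega)&=\rho(x)+\max_{\lambda\in\Lambda}(\lambda-\lambda^\circ(\omega))^\top r(x,\xi(\omega)).
\end{align*}
Both functions are non-negative and convex in $x$, and $\E[\varphi(x,\cdot)]=F(x)-z_0$.

The affine functions of $\xi$ form a subspace of $L^1(\mathbb P)$ of dimension at most $D$. By Auerbach's lemma \cite[Proposition 1.c.3]{LT}, this subspace has a basis of unit vectors whose coordinate functionals have norm one. Let $u$ be the random vector listing this basis, padded with zeros to length $D$. Then $\E\|u\|_1\le D$. For $\lambda,\lambda'\in\Lambda$ and $x\in\X$, we can write
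\[
(\lambda-\lambda')^\top r(x,\xi)=\Gamma\,\ip{a(\lambda-\lambda',x)}{u}\quad\text{almost surely},
\]
where $a(\cdot,x)$ is linear. By \eqref{eq:gamma}, the left-hand side has $L^1$ norm at most $\Gamma$, so $a(\lambda-\lambda',x)\in[-1,1]^D$.

By Lemma~\ref{lem:dual}(b), some $\hat\lambda_t\in\Lambda(\cP_{t+1})$ is almost surely optimal at $x_t$. For each outcome $\omega$, play the strategy of Lemma~\ref{lem:game} for $\tau$ rounds with
\[
A_t=\{a(\lambda-\lambda^\circ(\omega),x_t)\mid\lambda\in\Lambda\},\qquad
b_t=a(\hat\lambda_t(\omega)-\lambda^\circ(\omega),x_t).
\]
The data $A_1,b_1,\dots,A_{t-1},b_{t-1},A_t$ are constant on each cell of $\cP_t$. Hence the response has the form $a_t=a(\lambda_t-\lambda^\circ,x_t)$ with $\lambda_t\in\Lambda(\cP_t)$. Lemma~\ref{lem:dual}(a) then gives
\begin{equation}\label{eq:weak}
F_{\cP_t}(x_t)-z_0\ge\rho(x_t)+\Gamma\,\E\ip{a_t}{u}.
\end{equation}

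For almost every $\omega$, the optimality of $\hat\lambda_t$ implies that $u(\omega)$ is consistent and that $\varphi(x_t,\omega)=\rho(x_t)+\Gamma\ip{b_t}{u}$. Let $S(\omega)$ be the set of marked rounds. We apply the first inequality of \eqref{eq:game} if $S(\omega)\ne\emptyset$, and the second one in each unmarked round. This makes at most $\tau$ applications. Since $\rho\ge0$, we obtain
\begin{align*}
\sum_{t=1}^\tau\big(\rho(x_t)+\Gamma\ip{a_t}{u}\big)
&\ge\sum_{t\notin S(\omega)}\varphi(x_t,\omega)-\tau\eta\Gamma\|u\|_1\\
&\ge\frac\tau2\,\varphi(\bar x,\omega)-\tau\eta\Gamma\|u\|_1 ,
\end{align*}
where the last step is Lemma~\ref{lem:helly}. The point $\bar x$ does not depend on $\omega$. Taking expectations and using \eqref{eq:weak} completes the proof.
\end{proof}

For $0<\epsilon<1$, define
\[
\tau(\epsilon)=2(n+1)\Big\lceil16(d+1)\ln\frac{8(d+1)^2}{\epsilon}\Big\rceil,\qquad
K(\epsilon)=\tau(\epsilon)\Big\lceil\log_2\frac4\epsilon\Big\rceil .
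\]

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3). For every run, every $0<\epsilon<1$ and every $t\ge K(\epsilon)$, there is a point $\bar x\in\conv\{x_{t-\tau(\epsilon)+1},\dots,x_t\}$ such that
\[
z_t\le z^*\le F(\bar x)\le z_t+\epsilon\Gamma .
\]
\end{theorem}

\begin{proof}
Let $\eta=\epsilon/(8D)$ with $D=d+1$, so that the window length in Proposition~\ref{prop:window} is $\tau=\tau(\epsilon)$. By Lemma~\ref{lem:dual}(a), the gaps $\gamma_s=z^*-z_s$ are non-increasing and lie in $[0,\Gamma]$. For any $s\ge0$, apply the proposition to $\cP_s,\dots,\cP_{s+\tau+1}$. It gives $\bar x\in\conv\{x_{s+1},\dots,x_{s+\tau}\}$ with
\begin{equation}\label{eq:step}
F(\bar x)-z_s\le2(z_{s+\tau}-z_s)+\epsilon\Gamma/4 .
\end{equation}
Since $F(\bar x)\ge z^*$, this implies $\gamma_{s+\tau}\le\gamma_s/2+\epsilon\Gamma/8$. By induction, $\gamma_{j\tau}\le(2^{-j}+\epsilon/4)\Gamma$ for all $j\ge0$.

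Take $j=\lceil\log_2(4/\epsilon)\rceil-1$ and $s=t-\tau\ge j\tau$. Then $\gamma_s\le3\epsilon\Gamma/4$, and \eqref{eq:step} yields
\[
F(\bar x)-z_t\le z_t-z_s+\epsilon\Gamma/4\le\gamma_s+\epsilon\Gamma/4\le\epsilon\Gamma .\qedhere
\]
\end{proof}

The theorem also locates the iterates themselves.

\begin{corollary}\label{cor:box}
If a convex set contains no $\epsilon\Gamma$-optimal point of \eqref{eq:tssp}, then it contains $x_t$ for at most $K(\epsilon)$ indices $t$. In particular, all but $2nK(\epsilon)$ iterates lie in the smallest axis-parallel box containing the $\epsilon\Gamma$-optimal points.
\end{corollary}

\begin{proof}
Refinement preserves exactness, so every subsequence of a run is a run. If the set contained $K(\epsilon)+1$ iterates, Theorem~\ref{thm:upper} applied to a subsequence beginning with them would give an $\epsilon\Gamma$-optimal point in the set. The complement of the box is a union of $2n$ open half-spaces.
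\end{proof}

We end the section by comparing Theorem~\ref{thm:upper} with the earlier results. If $\cP$ is exact at its own minimizer $x^*$, then the constant sequence $(\cP,x^*)$ is a run, and letting $\epsilon\to0$ shows that $x^*$ is optimal. Thus, for finite partitions and under (A1)--(A3), the main theorem of \cite{RM} is the stationary case of ours. That theorem needs neither convexity of $\X$ nor relatively complete recourse; we use both to obtain a rate. The bound of \cite{FL} does not involve $d$, and it concerns an iterate rather than a convex combination of iterates. The next section shows how to obtain a near-optimal iterate at our rate.

\section{Algorithm implementation}\label{sec:alg}

The standard way to generate a run is \emph{dual splitting}. For each outcome, select measurably an optimal vertex of $\Lambda$ for the subproblem at $x_t$, and split each cell according to the selected vertex. The new partition is finite, and it is exact at $x_t$ by Lemma~\ref{lem:dual}(b). It also gives the upper bound $F(x_t)=F_{\cP_{t+1}}(x_t)$.

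The convex combination in Theorem~\ref{thm:upper} cannot be replaced by the best iterate. To see this, let $\X$ be a regular polygon with vertices $v_0,\dots,v_{p-1}$ on the unit circle, where $p\ge4$. Let $f=0$ and $\Q(x,\xi)=\max\{0,\xi^\top x-\cos(\pi/p)\}$. Let $\xi$ equal $0$ with probability $1/2$ and each $v_i$ with probability $1/(2p)$. Start from $\{\Omega\}$. Dual splitting at $v_t$ separates only the scenario $v_t$, and the mean of the cell containing $0$ always has norm at most $1/2$. Hence $x_t=v_t$, $0\le t<p$, begins a run with $z_t=z^*=0$. Yet $F(x_t)=(1-\cos(\pi/p))/(2p)$, which is of order $p^{-3}$.

A small quadratic term removes this difficulty. Suppose that the first-stage cost is $c^\top x$. Fix $x^\circ\in\X$ and a positive $R\ge\operatorname{diam}\X$, and put $L=\E\max_{\lambda\in\Lambda}\|(T^\xi)^\top\lambda\|_2$. Choose $\Gamma\ge LR$ satisfying \eqref{eq:gamma}.

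\medskip
\noindent\textbf{Algorithm 1.} Set $f(x)=c^\top x+\frac{\epsilon\Gamma}{2R^2}\|x-x^\circ\|_2^2$ and $\cP_0=\{\Omega\}$. For $t=0,1,\dots$:
\begin{enumerate}
\item Minimize $F_{\cP_t}$ over $\X$ to obtain $x_t$ and $z_t$.
\item Refine $\cP_t$ to a partition $\cP_{t+1}$ that is exact at $x_t$.
\item If $F_{\cP_{t+1}}(x_t)-z_t\le\epsilon\Gamma/2$, return $x_t$.
\end{enumerate}

\begin{corollary}
For $0<\epsilon<1$, Algorithm 1 stops at an index
\[
t\le K(\epsilon^3/50)=O\big(nd\log(d/\epsilon)\log(2/\epsilon)\big).
\]
Its output is $\epsilon\Gamma$-optimal for $\min_{x\in\X}\{c^\top x+\E[\Q(x,\xi)]\}$.
\end{corollary}

\begin{proof}
Here $F$ and $z^*$ refer to the regularized problem; let $x^*$ be its minimizer. Put $\delta=\epsilon^3/50$ and $t=K(\delta)$. By Theorem~\ref{thm:upper} and strong convexity,
\[
z_t+\delta\Gamma\ge z^*\ge F_{\cP_t}(x^*)\ge z_t+\frac{\epsilon\Gamma}{2R^2}\|x_t-x^*\|_2^2 .
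\]
Therefore $\|x_t-x^*\|_2\le\epsilon R/5$ and $F(x^*)-F_{\cP_t}(x^*)\le\delta\Gamma$. The function $F-F_{\cP_t}$ is $2L$-Lipschitz on $\X$, so
\[
F(x_t)-z_t\le\delta\Gamma+2\epsilon LR/5\le\epsilon\Gamma/2 ,
\]
and the test succeeds at $t$ if it has not succeeded earlier. The quadratic term lies between $0$ and $\epsilon\Gamma/2$ on $\X$. Thus, whenever the test succeeds at an index $t$, the unregularized cost of $x_t$ is at most $z_t+\epsilon\Gamma/2$, and the unregularized optimal value is at least $z_t-\epsilon\Gamma/2$.
\end{proof}

The strategy of Lemma~\ref{lem:game} and the point of Lemma~\ref{lem:helly} are used only in the analysis. The algorithm computes neither of them.

\section{Worst-case instances}\label{sec:lower}

We now show that no factor of the upper bound can be removed, and that ties in the aggregated problems are not the cause.

\begin{theorem}\label{thm:lower}
There are absolute constants $C_0,C_1>0$ with the following property. Let $n\ge6$, $d\ge5$ and $\log_2(1/\epsilon)\ge C_0(d+\log_2n)$. There is an instance of \eqref{eq:tssp} with $f$ linear, $\X$ a polytope, complete recourse and finitely many equally likely scenarios, on which dual splitting started from $\{\Omega\}$ satisfies
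\[
z^*-z_t>\epsilon\Gamma\qquad\text{for all }t<C_1\,nd\log_2^2(1/\epsilon).
\]
Here $\Gamma$ is the right-hand side of \eqref{eq:gamma}. In these iterations each aggregated problem has a unique minimizer, and the run does not depend on which optimal duals are selected.
\end{theorem}

Fix integers $I,J\ge1$ and $B\ge0$ with $I\le2^J$ and $B\le J$. They will be of order $n$, $\log(1/\epsilon)$ and $d$, respectively. We construct $G=IJ$ groups of scenarios, which the method meets one after another. Within each group, one scenario is needed to move on to the next group. It is masked by $(B+1)J$ other scenarios, which are split off one per iteration.

\subsection{The sequence of groups}

\begin{lemma}\label{lem:outer}
Let $\mu=16^{-J}/(8IG^2)$. There are points $p_0,\dots,p_G\in\R^{2I+2}$ with convex hull $\Pi$, and affine functions $c_g,\psi_g$ for $0\le g\le G$, with $c_0$ linear, such that:
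\begin{enumerate}
\item[(a)] $\psi_g(p_j)=(g-j)^2$;
\item[(b)] $c_g\ge c_g(p_g)+\mu\psi_g$ on $\Pi$, and $c_G(p_G)\ge c_g(p_g)+\mu$ for $g<G$;
\item[(c)] for $g<G$, the function $\phi_g:=c_{g+1}-c_g$ satisfies $|\phi_g|\le2$ on $\Pi$, and $\phi_g(p_j)$ is negative for $j<g$ and positive for $j\ge g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the first $2I$ coordinates into $I$ blocks of length two, indexed by the residues modulo $I$. In $p_j$, block $j\bmod I$ equals $4^{-j/I}(1,j)$ and the other blocks vanish. The last two coordinates of $p_j$ are $(j,j^2)$, and they give $\psi_g$.

Let $g'$ be the least integer with $g'\ge g$ and $g'\equiv j\pmod I$, and put $i=(j-g')/I$. For fixed $g$, the number $g'$ depends only on the block of $j$. Hence there is a linear function $\tilde c_g$ with
\[
\tilde c_g(p_j)=-4^{-(g'+j)/I}(1+2i)=-16^{-g'/I}\,4^{-i}(1+2i).
\]
In particular, $\tilde c_g(p_g)=-16^{-g/I}$. For integers $i\ne0$ we have $4^{-i}(1+2i)\le3/4$. Moreover, $1-16^{-1/I}\ge1/(4I)$ by concavity of $s\mapsto1-16^{-s}$. If $j\ne g$, then either $i\neq0$ or $g'\ge g+1$. It follows that
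\begin{equation}\label{eq:margin}
\tilde c_g(p_j)-\tilde c_g(p_g)\ge\frac{16^{-J}}{4I}=2\mu G^2\qquad(j\ne g).
\end{equation}
Likewise, $\tilde c_G(p_G)-\tilde c_g(p_g)\ge2\mu G^2$ for $g<G$.

The difference $\tilde c_{g+1}-\tilde c_g$ vanishes at $p_j$ unless $j\equiv g\pmod I$. In that case it equals $4^{-(g+j)/I}(6i+5)/4$, where $i=(j-g)/I$. This number is negative for $j<g$ and positive for $j\ge g$. Its absolute value is at most $4^{-|i|}(6|i|+5)/4\le5/4$.

Let $\pi$ be the coordinate with $\pi(p_j)=j$. Put
\[
c_0=\tilde c_0,\qquad c_{g+1}=c_g+\tilde c_{g+1}-\tilde c_g+\tfrac\mu2(\pi-g).
\]
Then (c) holds. Also $|c_g-\tilde c_g|\le\mu G^2/2$ on $\Pi$, so the margins $2\mu G^2$ above remain at least $\mu G^2$. This gives (b) at the points $p_j$, and hence on $\Pi$.
\end{proof}

\subsection{The scenarios and the second stage}

Put $H=J+1$. The first-stage variable is
\[
x=(p,s,v)\in\X:=\Pi\times[0,B]\times[0,H^3].
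\]
For $0\le g<G$ and $0\le k\le B$, define the affine functions
\begin{align*}
V_{g,k}(x)&=v-H(2ks-k^2)+H\psi_g(p),\\
\phi_{g,k}(x)&=\begin{cases}3^{B-k}\big(k+1-s-H\psi_g(p)\big)&\text{if }k<B,\\ \phi_g(p)&\text{if }k=B.\end{cases}
\end{align*}
Let $n_k=(B-k)J+1$ and $m=1+n_0\max_{g,k}\max_\X|\phi_{g,k}|$. For $1\le l\le J$, put
\[
\Sigma_{g,k,l}=3^{J-l}m\,(l-V_{g,k}),\qquad
\Sigma_{g,k,J+1}=n_k\phi_{g,k},\qquad
\Delta_{g,k,l}=\Sigma_{g,k,l}-\Sigma_{g,k,l+1}.
\]

The iterates will be among the points $x_{g,k,l}=(p_g,\,k,\,Hk^2+l)\in\X$, where $0\le l\le J$. The following hold at $x_{g,k,l}$.
\begin{enumerate}
\item[(F1)] $V_{g,k}=l$, and $V_{g',k'}\ge H$ for $(g',k')\ne(g,k)$.
\item[(F2)] $\phi_{g,k}$ is positive and strictly larger than every other $\phi_{g,k'}$. Moreover, $\phi_{g,k'}\le0$ for $k'<k$.
\item[(F3)] If $g'\ne g$, then $\phi_{g',k'}<0$ for $k'<B$. The value $\phi_{g',B}$ is positive for $g'<g$ and negative for $g'>g$.
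\item[(F4)] $\Delta_{g',k',l'}$ is positive if $(g',k')=(g,k)$ and $l'>l$. It is negative otherwise.
\end{enumerate}
Indeed, $V_{g',k'}=l+H(k-k')^2+H(g-g')^2$ at this point, which is (F1). Statements (F2) and (F3) follow from Lemma~\ref{lem:outer}(c), the bound $B<H$, and the inequality $(1+i)3^{-i}<1$ for integers $i\ge1$. For (F4), note that
\[
\Delta_{g',k',l'}=\begin{cases}3^{J-l'-1}m\,(2l'-1-2V_{g',k'})&\text{if }l'<J,\\ m(J-V_{g',k'})-n_{k'}\phi_{g',k'}&\text{if }l'=J.\end{cases}
\]
Now use (F1) and $m>n_{k'}|\phi_{g',k'}|$. In the one remaining case, where $(g',k')=(g,k)$ and $l'=l=J$, use $\phi_{g,k}>0$.

We describe each scenario by its group and by $B+1$ \emph{entries}, which are affine functions of $x$ numbered from $0$ to $B$. Group $g<G$ consists of the following scenarios, for $0\le k\le B$ and $1\le l\le J$:
\begin{align*}
\omega_{g,k,l}&:\quad(\phi_{g,0},\dots,\phi_{g,k-1},\ \Delta_{g,k,l},\ -1,\dots,-1),\\
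\omega_{g,*}&:\quad(\phi_{g,0},\dots,\phi_{g,B}).
\end{align*}
We order them lexicographically, with $\omega_{g,*}$ last. Exactly $n_k$ of them come after $\omega_{g,k,J}$. Group $G$ is a single dummy scenario with all entries equal to $-1$. The $N=G((B+1)J+1)+1$ scenarios are equally likely.

Entry $k$ of a scenario in group $g<G$ has the form $\alpha_k+\beta_kV_{g,k}+\gamma_k\phi_{g,k}$ with real coefficients. For the dummy we take $(\alpha_k,\beta_k,\gamma_k)=(-1,0,0)$. Encode a scenario of group $g$ by
\[
\xi=\big(g,\ g^2,\ (\alpha_k,\beta_k,\gamma_k)_{k=0}^B\big)\in\R^{3B+5}.
\]
The second stage has one row for each pair $(g,k)$ with $g<G$, with right-hand side
\[
r_{g,k}(x,\xi)=\alpha_k+\beta_kV_{g,k}(x)+\gamma_k\phi_{g,k}(x)-C\,(\xi_2-2g\xi_1+g^2).
\]
This is affine in $x$ and affine in $\xi$. We take $C=1+NC'$, where $C'$ is the maximum of $|\alpha_k+\beta_kV_{g,k}+\gamma_k\phi_{g,k}|$ over $\X$, all rows and all scenarios. In a scenario of group $g'$, the last term of $r_{g,k}$ equals $-C(g-g')^2$. We conclude:
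\begin{enumerate}
\item[(F5)] In a scenario of group $g$, row $(g,k)$ equals entry $k$. The sum of row $(g,k)$ over any set of scenarios not contained in group $g$ is negative on $\X$.
\end{enumerate}

Finally, let $\nu=\mu/(4H^3)$ and $f(x)=(c_0(p)+\nu(s+v))/N$, and set
\[
\Q(x,\xi)=\min\{y_0\mid y_0-y_{g,k}=r_{g,k}(x,\xi)\ \ \forall (g,k),\ y\ge0\}
=\max\big\{0,\max_{g,k}r_{g,k}(x,\xi)\big\}.
\]
The recourse is complete, and $\Lambda=\{\lambda\ge0\mid\sum\lambda_{g,k}\le1\}$. For any partition $\cP$,
\begin{equation}\label{eq:model}
NF_\cP(x)=c_0(p)+\nu(s+v)+\sum_{P\in\cP}\max\Big\{0,\ \max_{g,k}\sum_{\omega\in P}r_{g,k}(x,\xi(\omega))\Big\}.
\end{equation}

\subsection{The resulting run}

A \emph{step} is a triple $(g,k,l)$ with $0\le g<G$ and $0\le k\le B$, such that either $1\le l\le J$ or $k=l=0$. Steps are ordered lexicographically. The partition $\cP_{g,k,l}$ has the following cells:
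\begin{itemize}
\item a singleton for each scenario of a group $g'<g$, and for each $\omega_{g,k',l'}$ with $(k',l')<(k,l)$;
\item if $l\ge1$, the \emph{active cell}, formed by the other scenarios of group $g$;
\item the \emph{reservoir}, formed by all remaining scenarios.
\end{itemize}
In particular, $\cP_{0,0,0}=\{\Omega\}$.

\begin{proposition}\label{prop:run}
At step $(g,k,l)$, the unique minimizer of $F_{\cP_{g,k,l}}$ is $x_{g,k,l}$, and the minimum equals $\zeta/N$, where $\zeta=c_g(p_g)+\nu(k+Hk^2+l)$. Unless the step is the last one, dual splitting at this point produces the partition of the next step.
\end{proposition}

\begin{proof}
By (F5), only the rows of its own group matter for a singleton or for the active cell. The reservoir contains the dummy, so it contributes $0$ to \eqref{eq:model}. Over the active cell, the sum of row $(g,k')$ is
\begin{itemize}
\item a positive integer multiple of $\phi_{g,k'}$ if $k'<k$;
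\item equal to $\Sigma_{g,k,l}$ if $k'=k$, by telescoping;
\item at most $\Sigma_{g,k',1}$ if $k'>k$, by telescoping and dropping the entries $-1$.
\end{itemize}

\emph{The value at $x_{g,k,l}$.} By (F1) and (F2), the active cell contributes $0$. By (F3), each singleton $\omega_{g',*}$ with $g'<g$ contributes $\phi_{g'}(p_g)$. By (F2)--(F4), every other singleton contributes $0$. Since $c_0+\sum_{g'<g}\phi_{g'}=c_g$, the value of \eqref{eq:model} is $\zeta$.

\emph{Optimality and uniqueness.} Let $x\in\X$. Put $\psi=\psi_g(p)\ge0$ and
\[
e=\max\{0,\ k-s-H\psi,\ l-V_{g,k}(x)\}.
\]
The second term is non-positive if $k=0$, and $e=0$ if $k=l=0$. If $l\ge1$, the active cell contributes at least $e$, through row $(g,k)$ or, when $k\ge1$, row $(g,k-1)$. Each $\omega_{g',*}$ with $g'<g$ contributes at least $\phi_{g'}(p)$. By Lemma~\ref{lem:outer}(b),
\[
NF_{\cP_{g,k,l}}(x)\ge c_g(p_g)+\mu\psi+\nu(s+v)+e .
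\]
The definition of $e$ gives $s\ge k-(e+H\psi)$ and
\[
v\ge l+H(2ks-k^2)-(e+H\psi)\ge l+Hk^2-(2kH+1)(e+H\psi).
\]
As $2kH+2\le2H^2$, we get $s+v\ge k+Hk^2+l-2H^3(e+\psi)$. Since $2\nu H^3=\mu/2$ and $\mu\le1$, it follows that
\[
NF_{\cP_{g,k,l}}(x)\ge\zeta+\tfrac\mu2(e+\psi).
\]
Thus $x_{g,k,l}$ is a minimizer, and every minimizer has $e=\psi=0$. These equalities force $p=p_g$, $s\ge k$ and $v\ge Hk^2+l$. Since $\nu>0$, both inequalities must be equalities.

\emph{The refinement.} Consider the subproblems at $x_{g,k,l}$. In the scenarios of groups $g'>g$, all rows are negative by (F3)--(F5), so the only optimal dual is $0$. In each scenario $\omega_{g,k',l'}$ with $(k',l')>(k,l)$, and in $\omega_{g,*}$, row $(g,k)$ is positive and strictly the largest, by (F2), (F4) and (F5). The only optimal dual there is the unit vector of that row. If $l\ge1$, row $(g,k)$ is negative in $\omega_{g,k,l}$, so every optimal dual of this scenario vanishes in that row.

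Consequently, for $l=0$ the splitting removes group $g$ from the reservoir. For $l\ge1$ it removes $\omega_{g,k,l}$ from the active cell. Nothing else changes. After step $(g,B,J)$, what remains of the active cell is the singleton $\omega_{g,*}$, as required at step $(g+1,0,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The scenarios $\omega_{g,*}$ give $NF(x)\ge c_G(p)\ge c_G(p_G)$ on $\X$. At each step, Proposition~\ref{prop:run} gives
\[
Nz_t\le c_g(p_g)+\nu(B+H^3)\le c_g(p_g)+\mu/2 .
\]
By Lemma~\ref{lem:outer}(b), we have $z^*-z_t\ge\mu/(2N)$ at every step, and there are more than $I(B+1)J^2$ steps.

Since $I\le2^J$ and $B\le J$, the numbers $G$, $N$, $1/\mu$, $m$, $C$ and $\max|r_{g,k}|$ are all $2^{O(J)}$, with absolute implied constants. Also $\Gamma\le2\max|r_{g,k}|$. Hence there is an absolute constant $C_0$ such that $\mu/(2N)>2^{-C_0J}\Gamma$.

Given $n$, $d$ and $\epsilon$, choose
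\[
I=\Big\lfloor\frac{n-4}2\Big\rfloor,\qquad B=\Big\lfloor\frac{d-5}3\Big\rfloor,\qquad J=\Big\lfloor\frac{\log_2(1/\epsilon)}{C_0}\Big\rfloor .
\]
The hypothesis on $\epsilon$ ensures $I\le2^J$ and $B\le J$. The instance has $2I+4\le n$ first-stage variables and $3B+5\le d$ random parameters, and we pad both with coordinates fixed at zero. We have $2^{-C_0J}\ge\epsilon$, $I\ge n/7$, $B+1\ge d/7$ and $J\ge\log_2(1/\epsilon)/(2C_0)$. The theorem follows with $C_1=1/(196C_0^2)$.
\end{proof}

In the range of Theorem~\ref{thm:lower} we have $\log(d/\epsilon)=O(\log(1/\epsilon))$. The two theorems therefore agree up to an absolute constant.

\section{Conclusions}\label{sec:concl}

Exactness at the previous iterate is enough for GAPM to reach relative accuracy $\epsilon$ in $O(nd\log(d/\epsilon)\log(1/\epsilon))$ iterations, for any integrable distribution. For small $\epsilon$ this order is attained. In particular, even in fixed dimension, the method has no linear rate of convergence that is uniform over instances.

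These results count iterations, not arithmetic operations. Each iteration needs the probabilities and conditional means of the cells, whose number can be exponential in $d$, and two-stage programs with continuous distributions are \#P-hard in general \cite{HKW}. The recourse matrices in our lower bound also grow as $\epsilon$ decreases. We leave open whether the second logarithm is needed for a fixed recourse matrix, and whether a comparable bound holds for multistage partition methods.

\end{document}
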